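# Proximal Gradient Dynamics: Sharp Exponential Rates for Every Step Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast the proximal gradient dynamics reduce a composite cost $f+g$, where $g$ is convex and the curvature of $f$ is bounded below. The step size $\alpha$ is arbitrary and $\nabla f$ need not be Lipschitz. We first strengthen the dissipation inequality of Gokhale, Davydov and Bullo, and derive rates under the Kurdyka-Łojasiewicz (KL) and proximal Polyak-Łojasiewicz (PL) conditions with constant $\mu$. For convex $f$, the rate is $2\alpha\mu/(1+2\alpha\mu)$ under KL and $\max\{\alpha\mu,\,2\alpha\mu/(1+\alpha\mu)\}$ under proximal PL. We then prove that both are optimal: the first among bounds with prefactor one, and the second whatever prefactor is allowed. The KL condition is also shown to be necessary for uniform exponential decay. We close with the LASSO and with a negative answer to an open question on matrix recovery.

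## I. Introduction

Sparse regression, low-rank recovery and constrained control all lead to costs of the form $f+g$, with $f$ differentiable and $g$ convex but nonsmooth. The proximal gradient dynamics minimize such a cost through a differential equation with a continuous right-hand side. For the ordinary gradient flow $\dot x=-\alpha\nabla f(x)$, the PL condition gives the decay rate $2\alpha\mu$, and a scalar quadratic attains it. This paper finds the corresponding rates for the proximal dynamics, whose worst cases turn out not to be scalar quadratics.

*Related Work:* Projected and proximal gradient dynamics for convex problems were analyzed in [2], [3], [4]. For nonconvex $f$ with an $L$-Lipschitz gradient, [5] proves convergence under a KL property when $\alpha L$ is small. The paper [6] proves exponential decay of the forward-backward envelope under a PL-type condition when $\alpha L<1$.

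The closest work is that of Gokhale, Davydov and Bullo [1]. Their main theorem gives $D^+(f+g)\le-\|\dot x\|^2/\alpha$ for every $\alpha$, and the rate $2\alpha\mu$ under a lower bound on the residual $\|\dot x\|$. They also obtain the rate $\alpha\mu$ under the proximal PL condition of [7].

In discrete time, Cortild and Ketels [9], improving on [8], found the exact rate under the KL condition for $\alpha L\le1$. Their proof converts the KL condition into a proximal PL condition. Combined with [1], this gives the continuous-time rate $\alpha\mu/(1+\alpha\mu)$ for convex $f$ and $\alpha L\le1$.

*Contributions:* Theorem 1 embeds the inequality of [1] in a family indexed by a comparison point, and adds an inequality for the gap between the cost and its envelope. These give the following rates for convex $f$, with $\kappa=\alpha\mu$. The theorem covers weakly and strongly convex $f$ as well.

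| Condition | Earlier rate | Rate proved here, for all $\alpha$ |
|---|---|---|
| KL | $\kappa/(1+\kappa)$ for $\alpha L\le1$, from [1], [9] | $2\kappa/(1+2\kappa)$ |
| Proximal PL | $\kappa$, from [1] | $\max\{\kappa,\,2\kappa/(1+\kappa)\}$ |

Theorem 5 gives matching examples, and Theorem 7 shows that the KL condition cannot be weakened.

Section II fixes the setting. Section III contains the main theorem, Section IV its optimality, and Section V the applications. Technical lemmas and the worst-case constructions are in the Appendix.

## II. Problem Formulation and Preliminaries

*Notation:* $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are Euclidean, and $\|\cdot\|_*$ is the nuclear norm. CCP means convex, closed and proper. The upper right Dini derivative is $D^+\varphi(t)=\limsup_{h\downarrow0}(\varphi(t+h)-\varphi(t))/h$. A continuous $\varphi$ is nonincreasing if $D^+\varphi\le0$ everywhere, and nondecreasing if $D^+\varphi\ge0$ everywhere. Grönwall's lemma for $D^+$ follows from this classical fact.

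We minimize $F=f+g$, where $f\in C^1(\mathbb R^n)$ and $g:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is CCP. We write $F^*=\inf F$, $V=F-F^*$, $\partial F=\nabla f+\partial g$, and
$$B(y,x)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle .$$

### A. The dynamics and the forward-backward envelope

For $\alpha>0$, the model
$$m_x(y)=f(x)+\langle\nabla f(x),y-x\rangle+g(y)+\tfrac1{2\alpha}\|y-x\|^2$$
is minimized at $z(x)=\operatorname{prox}_{\alpha g}(x-\alpha\nabla f(x))$. The proximal gradient dynamics are
$$\dot x=d(x):=z(x)-x. \tag{1}$$
The field $d$ is continuous and vanishes exactly at the stationary points, where $0\in\partial F(x)$. Solutions exist locally by Peano's theorem, and we do not assume that they are unique. A *trajectory* is any maximal solution with $x(0)\in\operatorname{dom}g$.

Define the forward-backward envelope [12], the gap, and the scaled residual by
$$W(x)=m_x(z(x)),\qquad G=F-W,\qquad q=\tfrac1{2\alpha}\|d\|^2 .$$
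Both $W$ and $g\circ z$ are finite and continuous, because the Moreau envelope of $g$ is. Strong convexity of $m_x$ gives
$$m_x(y)\ge W(x)+\tfrac1{2\alpha}\|y-z(x)\|^2. \tag{2}$$
On $\operatorname{dom}g$ we have
$$q\le G\le\tfrac\alpha2\operatorname{dist}(0,\partial F)^2. \tag{3}$$
The first inequality is (2) at $y=x$. The second follows by minimizing over $y$ in $m_x(y)\ge F(x)+\langle s,y-x\rangle+\frac1{2\alpha}\|y-x\|^2$, which holds for $s\in\partial F(x)$.

### B. Łojasiewicz-type conditions

Throughout, $S=\{x\in\operatorname{dom}g: F(x)\le\ell\}$ for some $\ell\in(F^*,+\infty]$.

**Definition 1.** Let $\mu>0$ and $\kappa=\alpha\mu$. We consider three inequalities on $S$:

- the *residual condition* of [1]: $q\ge\kappa V$;
- the *proximal PL condition*: $G\ge\kappa V$;
- the *KL condition* (with exponent $1/2$): $\operatorname{dist}(0,\partial F)^2\ge2\mu V$.

The constants agree with those of [1], in whose notation $G=\frac\alpha2\mathcal D_g(\cdot,\alpha)$. By (3), each condition implies the next with the same $\mu$. The KL condition depends only on $F$.

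## III. Global Convergence and Decay Rates

Our main result has two layers. The first needs no assumption on curvature, and the second uses only a lower bound on it.

**Theorem 1 (Dissipation and exponential rates).** Let $\alpha>0$ and assume:

- (A1) $f$ is continuously differentiable and $g$ is CCP;
- (A2) $F^*>-\infty$.

Then every trajectory of (1) exists for all $t\ge0$, and the following holds along it.

(i) For every $y\in\operatorname{dom}g$, with $x=x(t)$,
$$D^+V\le F(y)-F(x)-B(y,x)+\frac{\|y-x\|^2}{4\alpha}-\frac1\alpha\Big\|d(x)-\frac{y-x}2\Big\|^2. \tag{4}$$
The cost is nonincreasing and every cluster point is stationary.

Suppose also that $x(0)\in S$ and that, for some $\sigma\in\mathbb R$,

- (A3) $B(y,x)\ge\frac\sigma2\|y-x\|^2$ for all $x,y\in S$.

Set $\beta=\max\{0,\,1-2\alpha\sigma\}$. Then:

(ii) $D^+G\le-G+\beta q\le(\beta-1)G$. Moreover, $G(x(t))\to0$ and $\dot x(t)\to0$, even if the trajectory is unbounded.

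(iii) Under the KL condition,
$$V(x(t))\le e^{-\rho_{\rm KL}t}\,V(x(0)),\qquad \rho_{\rm KL}=\frac{2\kappa}{\beta+2\kappa}.$$

(iv) Under the proximal PL condition,
$$V(x(t))\le\frac{\beta+\rho_{\rm PL}}{\beta+\kappa}\,e^{-\rho_{\rm PL}t}\,V(x(0)),\qquad \rho_{\rm PL}=\max\Big\{\kappa,\ \frac{(1+\beta)\kappa}{\beta+\kappa}\Big\}.$$

*Proof:* (i) By Lemma 10, $V$ and $G$ are finite and continuous along the trajectory, and
$$D^+V\le\langle\nabla f(x),d(x)\rangle+g(z(x))-g(x)=-G-q. \tag{5}$$
Write $-G=W-F$ and bound $W$ by (2). This gives
$$D^+V\le F(y)-F(x)-B(y,x)+\tfrac1{2\alpha}\big(\|y-x\|^2-\|y-x-d\|^2-\|d\|^2\big),$$
which is (4) after completing the square.

Taking $y=x$ gives $D^+V\le-\|d\|^2/\alpha$. Hence $\int_0^t\|\dot x\|^2\le\alpha V(x(0))$ and $\|x(t)-x(0)\|^2\le\alpha tV(x(0))$, so there is no escape in finite time.

Suppose $d(\bar x)\ne0$. Then $0<c\le\|d\|\le c'$ on a ball of some radius $2r$ about $\bar x$. After each visit to the concentric ball of radius $r$, the trajectory stays in the larger ball for time $r/c'$, and $V$ drops by at least $c^2r/(\alpha c')$. Since $V$ converges, $\bar x$ is not a cluster point.

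(ii) By (i), the trajectory stays in $S$. The envelope $W$ need not be differentiable, so we estimate it in integrated form. Fix $t$, write $x_s=x(s)$, and define the $C^1$ function
$$b(s)=\tfrac1{2\alpha}\|x_s-x_t\|^2-B(x_s,x_t).$$
Then $b(t)=0$, and (A3) gives $b(s)\le\frac{1+\beta}{4\alpha}\|x_s-x_t\|^2$. Expanding the two models at $z(x_s)=x_s+\dot x_s$ gives
$$m_{x_t}(z(x_s))-m_{x_s}(z(x_s))=b(s)+\Big\langle\frac{x_s-x_t}\alpha-\nabla f(x_s)+\nabla f(x_t),\,\dot x_s\Big\rangle=b(s)+b'(s).$$
Therefore $W(x_s)-W(x_t)\ge-b(s)-b'(s)$, and
$$\int_t^{t+h}e^{s-t}\big(W(x_s)-W(x_t)\big)\,ds\ \ge\ -e^hb(t+h)\ \ge\ -(1+\beta)\,q(x_t)\frac{h^2}2+o(h^2).$$
This excludes $D^+W<-(1+\beta)q$ at time $t$. Since $t$ is arbitrary,
$$t\mapsto W(x_t)+(1+\beta)\int_0^tq(x_s)\,ds\quad\text{is nondecreasing.} \tag{6}$$
Combining (5) and (6) gives $D^+G\le-G+\beta q$, which is at most $(\beta-1)G$ by (3).

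For $U=\beta V+G$ the residual terms cancel:
$$D^+U\le-(1+\beta)G. \tag{7}$$
Both $U$ and $V$ are nonnegative and nonincreasing, so $G$ converges. It is integrable by (5), so its limit is zero. By (3), $\dot x\to0$.

(iii) Drop the last term of (4) and use (A3). Lemma 11 with $b=\beta/(2\alpha)$ then gives
$$D^+V\le\inf_{y\in S}\Big\{V(y)+\frac\beta{4\alpha}\|y-x\|^2\Big\}-V(x)\le-\frac{2\kappa}{\beta+2\kappa}V(x).$$
Grönwall's lemma gives the claim.

(iv) Write $\rho=\rho_{\rm PL}$. If $\kappa\ge1$, then $\rho=\kappa$ and (5) suffices. If $\kappa<1$, the proximal PL condition gives
$$(\beta+\kappa)V\le U\le\frac{\beta+\kappa}\kappa\,G,$$
so (7) yields $D^+U\le-\rho U$. Let $t_0\in[0,\infty]$ be the first time at which $G\le\rho V$. Before $t_0$, (5) gives $D^+V\le-\rho V$. For $t\ge t_0$,
$$(\beta+\kappa)V(x_t)\le e^{-\rho(t-t_0)}U(x_{t_0})\le(\beta+\rho)e^{-\rho(t-t_0)}V(x_{t_0})\le(\beta+\rho)e^{-\rho t}V(x_0).\qquad\blacksquare$$

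**Remark 2.** The case $y=x$ of (4) is the inequality of [1, Theorem 1], and it gives the rate $2\kappa$ under the residual condition. That condition is restrictive. If $\nabla f$ is locally Lipschitz, it forces $V(x)=O(\|x-x^\star\|^2)$ in $S$ near a minimizer $x^\star$. A finite-valued $g$ must then be differentiable at $x^\star$. Statement (iii) has no such limitation.

**Remark 3.** For convex $f$ we may take $\beta=1$. The gap $G$ is then nonincreasing for every $\alpha$. For $\kappa<1$, the prefactor in (iv) is $1+\kappa(1-\kappa)/(1+\kappa)^2\le9/8$, and the exponent is $2/(1+\kappa)$ times that of [1]. The use of $G$ as a descent function goes back to Fukushima [11], for indicator functions $g$ and smooth data. For $f\in C^2$, (6) also follows from the formula $\nabla W=-\alpha^{-1}(I-\alpha\nabla^2f)d$ of [12].

**Remark 4.** Assumption (A3) holds with some $\sigma$ whenever $S$ is bounded and $\nabla f$ is locally Lipschitz. It cannot be omitted from (iii). Take $\alpha=1$, $f=-|x|^{3/2}$ and $g=|x|^{3/2}+x^2/2$, so that $F=x^2/2$. For $x>0$ we have $0<z<x$ and $\frac32(\sqrt x-\sqrt z)=2z-x\le x$. Thus $\dot x\ge-\frac43x^{3/2}$, and $x(t)\ge(x(0)^{-1/2}+2t/3)^{-2}$.

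## IV. Optimality of the Exponential Rates

We next show that neither rate can be raised. We assume $\sigma\le\mu$. This is automatic for $\sigma\le0$, and a $\sigma$-strongly convex $f$ always gives the KL condition with constant $\sigma$.

**Theorem 5 (Matching examples).** Let $\alpha,\mu>0$ and $\sigma\le\mu$. Each problem below has a minimizer and satisfies (A1)–(A3) with $S=\operatorname{dom}g$.

(i) For every $\rho>\rho_{\rm KL}$, there is a problem in dimension at most two, with $\nabla f$ locally Lipschitz, that satisfies the KL condition and has a trajectory with
$$V(x(t))>e^{-\rho t}V(x(0))\quad\text{for all small }t>0.$$

(ii) For every $\rho>\rho_{\rm PL}$, there is a finite-dimensional problem, with $\nabla f$ globally Lipschitz and $g$ finite-valued, that satisfies the proximal PL condition and has a trajectory with
$$V(x(t))=e^{-\rho t}V(x(0))>0\quad\text{for all }t\ge0.$$

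*Proof:* See Appendices B and C. $\blacksquare$

**Remark 6.** By (ii), $\rho_{\rm PL}$ is the exact worst-case exponent, even if the prefactor may depend on the problem and on the trajectory. Within this class, the exponent $\kappa$ of [1] is optimal precisely when $\kappa\ge1$. It is also the limit of $\rho_{\rm PL}$ as $\sigma\to-\infty$.

### A. Necessity of the KL condition

For gradient descent, the PL condition characterizes linear convergence [16]. Theorem 1(ii) gives an analogue for (1). The equivalence of (a) and (b) below is due to [7] when $\nabla f$ is Lipschitz.

**Theorem 7 (Characterization of uniform decay).** Under (A1)–(A3), the following are equivalent.

(a) The KL condition holds on $S$ for some $\mu>0$.

(b) The proximal PL condition holds on $S$ for some $\mu>0$.

(c) There are $C,\rho>0$ such that $V(x(t))\le Ce^{-\rho t}V(x(0))$ for all $t\ge0$ and all trajectories starting in $S$.

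In particular, (c) holds either for every $\alpha>0$ or for none.

*Proof:* By (3), (b) implies (a). By Theorem 1(iii), (a) implies (c). Assume (c), and choose $T\ge0$ with $Ce^{-\rho T}\le1/2$. For any $x_0\in S$, Theorem 1(ii) gives $q(x_t)\le G(x_t)\le e^{(\beta-1)t}G(x_0)$. By (6) and $W\le F$,
$$\tfrac12V(x_0)\le F(x_0)-W(x_T)\le\Big(1+(1+\beta)\int_0^Te^{(\beta-1)t}\,dt\Big)G(x_0),$$
which is (b). $\blacksquare$

## V. Applications and Examples

### Example #1: The LASSO

Let $F(x)=\frac12\|Ax-u\|^2+\lambda\|x\|_1$ with $\lambda>0$. By Remark 2, the residual condition fails as soon as a minimizer has a zero entry. The KL condition holds on each sublevel set $S$ with $\ell<\infty$, with some constant $\mu>0$ [17].

**Corollary 8.** For every $\alpha>0$ and $x(0)\in S$, the LASSO satisfies $V(x(t))\le e^{-\rho t}V(x(0))$ with $\rho=2\alpha\mu/(1+2\alpha\mu)$. If $A^\top A\succeq\sigma I$ with $\sigma>0$, the same bound holds globally with $\rho=\min\{1,2\alpha\sigma\}$.

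*Proof:* Apply Theorem 1(iii), first with $\sigma=0$ and then with $\mu=\sigma$. $\blacksquare$

### Example #2: Matrix recovery

It is asked in [1] whether the cost of nuclear-norm regularized least squares decays exponentially along (1). Zhou and So [18] showed that error bounds for this class can fail without strict complementarity. An example of the same kind answers the question negatively. On $\mathbb R^{2\times2}$, let
$$f(X)=\tfrac12(\operatorname{tr}X-2)^2+\tfrac12X_{22}^2,\qquad g(X)=\|X\|_* .$$

**Corollary 9.** For every $\alpha>0$ and every symmetric, nondiagonal $X(0)$, there are no $C,\rho>0$ such that $V(X(t))\le Ce^{-\rho t}$ for all $t\ge0$.

*Proof:* We have
$$F=\tfrac32+\tfrac12(\operatorname{tr}X-1)^2+\tfrac12X_{22}^2+(\|X\|_*-\operatorname{tr}X).$$
The last term is nonnegative and vanishes exactly on symmetric positive semidefinite matrices. So $X^\star=\operatorname{diag}(1,0)$ is the only minimizer. As $F$ is convex and coercive, Theorem 1(i) gives $X(t)\to X^\star$.

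The field $d$ is Lipschitz and maps the symmetric and the diagonal subspaces into themselves. By uniqueness in both time directions, $X(t)$ stays symmetric and $b=X_{12}$ never vanishes.

The matrix $Y=X-\alpha\nabla f(X)-\alpha I$ is affine in $X$, equals $X^\star$ at $X^\star$, and has $Y_{12}=b$. Let $l_1>l_2$ be its eigenvalues. Near $X^\star$, singular value thresholding gives
$$z(X)=Y+\max\{-l_2,0\}\,\frac{l_1I-Y}{l_1-l_2},\qquad\text{so}\qquad \frac{\dot b}b=-\frac{\max\{-l_2,0\}}{l_1-l_2}=O(\|X-X^\star\|).$$
Suppose $V$ decays exponentially. Since $\int_t^{t+1}\|\dot X\|\le\sqrt{\alpha V(X(t))}$, so does $\|X-X^\star\|$. Then $\log|b|$ stays bounded, contradicting $b\to0$. $\blacksquare$

## VI. Discussion

The worst-case decay of the cost along (1) is governed by two numbers, $\alpha\mu$ and $\alpha\sigma$. Under the proximal PL condition we found the exact asymptotic exponent. Under the KL condition, which is necessary for uniform exponential decay, we found the exact rate with prefactor one.

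Two questions remain. We have not determined the best exponent under the KL condition when a larger prefactor is allowed. Also, Theorem 5 places no uniform bound on the Lipschitz constant of $\nabla f$ or, in part (ii), on the dimension. Fixing either may permit faster rates.

## Appendix

### A. Technical Results

**Lemma 10.** Under (A1), $t\mapsto g(x(t))$ is finite and continuous along every trajectory, and $D^+g(x(t))\le g(z(x(t)))-g(x(t))$ for all $t$.

*Proof:* Write $z_r=z(x_r)$. For $s\le t$, variation of constants gives
$$x_t=e^{s-t}x_s+\int_s^te^{r-t}z_r\,dr. \tag{8}$$
The weights sum to one, so Jensen's inequality gives
$$g(x_t)\le e^{s-t}g(x_s)+\int_s^te^{r-t}g(z_r)\,dr .$$
Since $g\circ z$ is continuous, this proves finiteness and the bound on $D^+$. Together with lower semicontinuity of $g$, it also proves right continuity.

For left continuity, let $K\subseteq\operatorname{dom}g$ be the convex hull of $Z=\{x_0\}\cup\{z_r:0\le r\le t\}$. By (8), $x_s\in K$ for $s\le t$, and $x_t$ is the barycenter of a probability measure with support $Z$. Any hyperplane supporting $K$ at $x_t$ must therefore contain $Z$. So $x_t$ lies in the relative interior of $K$, where the finite convex function $g|_K$ is continuous. $\blacksquare$

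The next estimate appears under additional assumptions in [10], [9]. We give a direct proof by a standard variational argument.

**Lemma 11.** Assume (A1), (A2) and the KL condition. For $x\in S$ and $b\ge0$,
$$\inf_{y\in S}\Big\{V(y)+\frac b2\|y-x\|^2\Big\}\le\frac b{b+\mu}V(x).$$

*Proof:* We may assume $V(x)>0$. Let $0<\eta<\sqrt{\mu/2}$, $\vartheta=\mu/(b+\mu)$ and $r=\vartheta\sqrt{V(x)}/\eta$. Let $y$ minimize the lower semicontinuous function $\sqrt V+\eta\|\cdot-x\|$ on the closed ball of radius $r$ about $x$. Then $V(y)\le V(x)$, so $y\in S$.

Suppose $V(y)>0$ and $\|y-x\|<r$. Near $y$ we have $\sqrt{V(y')}\ge\sqrt{V(y)}-\eta\|y'-y\|$. Squaring shows that $y$ locally minimizes $F+2\eta\sqrt{V(y)}\,\|\cdot-y\|$. Hence
$$\operatorname{dist}(0,\partial F(y))\le2\eta\sqrt{V(y)}<\sqrt{2\mu V(y)},$$
which contradicts the KL condition.

So $V(y)=0$ or $\|y-x\|=r$. In both cases $V(y)\le(1-\vartheta)^2V(x)$. The infimum is thus at most $\big((1-\vartheta)^2+b\vartheta^2/(2\eta^2)\big)V(x)$. Let $\eta^2\to\mu/2$. $\blacksquare$

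**Lemma 12 (Smooth convex interpolation [15, Theorem 2.4]).** Let $(x_i,\psi_i,p_i)$ be any family of distinct points, values and vectors such that, for some $L>0$ and all $i,j$,
$$\psi_j\ge\psi_i+\langle p_i,x_j-x_i\rangle+\tfrac1{2L}\|p_j-p_i\|^2 .$$
Put $Q_i(y)=\psi_i+\langle p_i,y-x_i\rangle+\frac L2\|y-x_i\|^2$. Then the largest closed convex minorant $\psi$ of $\inf_iQ_i$ has an $L$-Lipschitz gradient, and $\psi(x_i)=\psi_i$, $\nabla\psi(x_i)=p_i$.

### B. Proof of Theorem 5(i)

Multiplying $f,g,\sigma,\mu$ by $\alpha$ reduces both parts of the theorem to $\alpha=1$. We assume this from now on, so that $\kappa=\mu$.

If $\sigma\ge1/2$, then $\rho_{\rm KL}=1$. Take $f=\mu x^2/2$ and $g=|x|$, for which strong convexity gives the KL condition. For small $x>0$ we have $\dot x=-x$, and $-\dot V/V\to1$ as $x\downarrow0$. This proves the claim.

Let $\sigma<1/2$. Choose $\mu_1>\mu$ so close to $\mu$ that
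$$\nu=\mu_1-\sigma>0,\qquad r=\frac{\mu_1}{1+2\nu}$$
satisfy $2r<\rho$. Note that $u_1:=1-2r\in(0,1)$. For $0<\delta<\nu/2$, let $H(\zeta)=\max_{0\le\vartheta\le1}(\vartheta\zeta-\delta\vartheta^2/2)$. The maximizing $\vartheta$ is $H'(\zeta)$, which is Lipschitz in $\zeta$.

Use Euclidean coordinates $(u,w)$, and write $v=w/\varepsilon$ and $\zeta=v-\nu u^2/2$, where $\varepsilon>0$ is small. Set
$$f=\tfrac{\mu_1}2u^2+H(\zeta)+\tfrac12w^2 ,$$
and let $g$ be the indicator of the polygon
$$\mathcal C=\big\{0\le u\le1,\ \ \max\{0,\ \nu u_1u-\tfrac\nu2u_1^2\}\le v\le\nu\big\}.$$
The minimum $F^*=0$ is attained at the origin. Assumption (A3) holds because $\sigma<1$ and
$$\tfrac\nu2u^2+H(\zeta)=\max_{0\le\vartheta\le1}\big\{(1-\vartheta)\tfrac\nu2u^2+\vartheta v-\tfrac\delta2\vartheta^2\big\}$$
is convex.

*The KL condition.* At a point of $\mathcal C$, let $\vartheta=H'(\zeta)$ and $\Delta=\operatorname{dist}(0,\partial F)$. Then $\nabla f=(\mu_1u-\vartheta\nu u,\ \vartheta/\varepsilon+w)$, and $\Delta\ge-\langle\nabla f,p\rangle/\|p\|$ for every feasible direction $p$. The lower boundary of $\mathcal C$ is nondecreasing in $u$ and lies in $\{\zeta\le0\}$.

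If $\zeta>0$, the direction $(0,-1)$ is feasible, and so is $(-1,-\varepsilon\nu u)$ when $u>0$. If $\zeta\le0$, then $\vartheta=0$, and $(-1,0)$ is feasible when $u>0$. In all cases,
$$\vartheta\le\varepsilon\Delta,\qquad \mu_1u\le\sqrt{1+\varepsilon^2\nu^2}\,\Delta .$$
On $\mathcal C$ we have $\zeta\le\nu\vartheta$, so $H(\zeta)\le\nu\vartheta^2$ and $0\le v\le\nu(u+\vartheta)$. Hence, uniformly on $\mathcal C$,
$$V\le\tfrac{\mu_1}2u^2+\nu\vartheta^2+\varepsilon^2\nu^2(u^2+\vartheta^2)\le\big(\tfrac1{2\mu_1}+O(\varepsilon^2)\big)\Delta^2 .$$
The KL condition with constant $\mu$ follows for small $\varepsilon$.

*The initial rate.* Start at $u=1$, $v=\nu/2+\delta$, where $\vartheta=1$. The point $z$ has coordinates $(u',v')$ minimizing
$$\sigma u'+(1+\varepsilon^2v)v'+\tfrac12(u'-1)^2+\tfrac{\varepsilon^2}2(v'-v)^2$$
over $\mathcal C$, which is a fixed compact set in these coordinates.

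For $\varepsilon=0$, the unique minimizer over the half-plane $v'\ge\nu u_1u'-\nu u_1^2/2$ is
$$u'=1-\sigma-\nu u_1=1-r,\qquad v'=\nu/2-\nu r .$$
This point lies in $\mathcal C$, so the minimizers converge to it as $\varepsilon\to0$. Thus $\dot V(0)\to-\mu_1r-\delta$ and $V(0)\to(\mu_1+\delta)/2$. For small $\delta$ and then small $\varepsilon$, the ratio $-\dot V(0)/V(0)$ is close to $2r<\rho$. $\blacksquare$

### C. Proof of Theorem 5(ii)

We prescribe a self-similar trajectory and build $f$ and $g$ around it. Spiral trajectories combined with convex interpolation have been used for momentum methods in [13], [14]. Here the spirals have small amplitude and serve to encode a prescribed scalar profile. We must also enforce the PL inequality away from the trajectory.

Put $\lambda=\rho/2$, and note that $\rho>\kappa$.

*Step 1: Parameters.* We claim that there is $a>0$ such that, with $c=a+\sigma-\lambda$,
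$$0<c<2\lambda a,\qquad(1-\lambda)c<\min\{\lambda,\tfrac12\}\,a,\qquad(\rho-\kappa)(a+\sigma)>\lambda^2. \tag{9}$$
If $\rho>1$, every large $a$ works. If $\rho\le1$, then $\rho_{\rm PL}<1$, which forces $\kappa<1$ and $\sigma<1/2$. For $\rho=1$, every large $a$ again works.

For $\rho<1$, the hypothesis $\rho>\rho_{\rm PL}$ reads
$$\lambda(1-2\sigma+\kappa)>\kappa(1-\sigma). \tag{10}$$
It implies $\lambda>\sigma$, because $\kappa(1-\sigma)-\sigma(1-2\sigma+\kappa)=(\kappa-\sigma)(1-2\sigma)\ge0$. The middle condition of (9) is
$$a+\sigma<\frac{\lambda(1-\lambda-\sigma)}{1-2\lambda}.$$
The right side exceeds $\lambda$ since $\lambda>\sigma$, and it exceeds $\lambda^2/(\rho-\kappa)$ by (10). Take $a+\sigma$ slightly below it. Then the last condition holds and $0<c<\lambda a/(1-\lambda)<2\lambda a$.

*Step 2: A scalar profile.* For $\tau\in\mathbb R$, define
$$\xi=e^{-\lambda\tau},\qquad\omega=(\xi-1)^2,\qquad E=\tfrac a2\omega+c(\xi-1)+\lambda c,\qquad N=e^\tau E .$$
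By (9), $\inf E\ge\lambda c-c^2/(2a)>0$. Also,
$$N'=e^\tau(1-\xi)\big[\lambda a\xi+\tfrac a2(1-\xi)-(1-\lambda)c\big],$$
and the bracket is positive for $\xi\in[0,1]$ by (9). Hence $N'(0)=0$, $N''(0)>0$, and $N'>0$ on $(0,\infty)$.

Fix $0<\theta<\inf E$. Choose $\tau_0>0$ so small that $N(0)-\tau_0^3>\theta$ and that $N(\tau)>N(0)+|\tau|^3$ for $0<|\tau|\le\tau_0$. Define $\tau_1>\tau_0$ by $\theta e^{\tau_1}=N(\tau_0)$. Let $M$ be a smooth function such that:

- $M=N(0)+\tau^3$ on $[-\tau_0/2,\tau_0]$;
- $M=\theta e^\tau$ outside $(-\tau_0,\tau_1)$;
- $M'>0$ on the two remaining intervals.

Such an $M$ exists because the prescribed endpoint values are increasing. For $\tau\ne0$ it satisfies $0<M<N$ and $M'>0$.

Set $J=e^{-\tau}M$. Then $J-\theta$ has compact support, $J(0)=-J'(0)=\lambda c$, and $J+J'=3\tau^2e^{-\tau}$ near zero. For some $c_0>0$,
$$J\ge c_0,\qquad E-J\ge c_0\,\omega,\qquad J+J'\ge c_0\min\{\omega,1\}. \tag{11}$$
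Indeed, $J$, $(E-J)/\omega$ and $(J+J')/\min\{\omega,1\}$ are positive and continuous for $\tau\ne0$, with positive limits at $0$ and $\pm\infty$.

*Step 3: Finitely many frequencies.* For smooth $h$, define
$$|h|_k=\max_{0\le i\le k}\,\sup_\tau\frac{|h^{(i)}(\tau)|}{1+\xi^2},\qquad \Pi h=h-h(0)+\frac{h'(0)}\rho(\xi^2-1).$$
The function $\Pi h$ and its derivative vanish at zero. Taylor's theorem on $|\tau|\le1$, and the bound $1+\xi^2=O(\omega)$ on $|\tau|\ge1$, give
$$|\Pi h|\le K\,|h|_2\,\omega. \tag{12}$$
Here and below, $K$ and the constants in $O(\cdot)$ do not depend on the small parameter $\varepsilon>0$.

Fix a smooth, compactly supported $\chi$ equal to $\lambda\tau^2$ near zero. The function
$$\Pi(\chi+\chi')-\omega=\chi+\chi'+2(\xi-1)$$
is bounded below and is $O(\tau^2)$ at zero. It is therefore at least $-K\min\{\omega,1\}$. By (11), for small $\varepsilon$ the function $j_\varepsilon=J-\theta+\varepsilon\chi$ satisfies
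$$\Pi(j_\varepsilon+j_\varepsilon')=J+J'+\varepsilon\,\Pi(\chi+\chi')\ge\varepsilon\omega .$$

There is a real trigonometric polynomial $P$ such that $j=\xi P$ satisfies $|j-j_\varepsilon|_3\le\varepsilon^2$. To see this, periodize the compactly supported function $j_\varepsilon/\xi$ with a large period $2\Theta$. Since $\xi/(1+\xi^2)\le e^{-\lambda|\tau|}$, the added copies contribute an error in $|\cdot|_3$ that vanishes as $\Theta\to\infty$. Then truncate the Fourier series, which converges uniformly with all its derivatives.

Put $h=j+j'$. By (12), for small $\varepsilon$,
$$\Pi h\ge0,\qquad |j-(J-\theta)|_3=O(\varepsilon). \tag{13}$$

*Step 4: The trajectory.* Write $P(\tau)=b_0+\operatorname{Re}\sum_{l=1}^rb_le^{i\nu_l\tau}$. On $\mathbb R\times\mathbb C^r\cong\mathbb R^{2r+1}$, set
$$A=\operatorname{diag}(\lambda,\lambda-i\nu_1,\dots,\lambda-i\nu_r),\qquad\Phi_\tau=e^{-\tau A}.$$
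Then $\Phi_\tau$ is $e^{-\lambda\tau}$ times an orthogonal map. Call a function $\phi$ *self-similar* if $\phi(\Phi_\tau y)=e^{-\rho\tau}\phi(y)$ for all $\tau$ and $y$. For $\delta>0$, define
$$x_0=(1,\delta,\dots,\delta),\qquad x_\tau=\Phi_\tau x_0,\qquad z_\tau=x_\tau+\dot x_\tau=x_\tau-Ax_\tau,$$
$$s=-(b_0,\bar b_1/\delta,\dots,\bar b_r/\delta),\qquad p=Ax_0-\sigma x_0-s .$$
Thus $\langle s,x_\tau\rangle=-j(\tau)$ and $\langle s,z_\tau\rangle=-h(\tau)$.

The function $k(\tau)=\langle p,x_\tau\rangle$ equals $j+(\lambda-\sigma)\xi$, plus $\delta^2\xi$ times a trigonometric polynomial that does not depend on $\delta$. We may therefore choose $\delta$ so small that
$$\|Ax_0\|^2=\lambda^2+O(\varepsilon),\qquad|k-k_0|_2=O(\varepsilon),\quad\text{where }k_0=J-\theta+(\lambda-\sigma)\xi. \tag{14}$$

*Step 5: The function $g$.* Let $g_0=h'(0)/\rho$ and $\gamma=-h(0)-g_0$. By (13), $g_0=O(\varepsilon)$ and $\gamma=\theta+O(\varepsilon)>0$. Define
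$$g(y)=\sup_{t\in\mathbb R}\big\{\langle\Phi_ts,y\rangle-\gamma e^{-\rho t}\big\}.$$
This function is convex and self-similar, and $0\le g(y)\le\|s\|^2\|y\|^2/(4\gamma)$.

At $y=z_0$, the term with $t=-\tau$ equals
$$e^{\rho\tau}(-h(\tau)-\gamma)=g_0-e^{\rho\tau}\,\Pi h(\tau).$$
By (13), it is largest at $\tau=0$. At $y=x_0$, the same term is $-e^{\rho\tau}(j(\tau)+\gamma)$. For small $\varepsilon$, (11) and (13) give
$$j+\gamma\ge c_0-K\varepsilon(1+\xi^2)\ge-K\varepsilon e^{-\rho\tau}.$$
Consequently,
$$s\in\partial g(z_0),\qquad g(z_0)=O(\varepsilon),\qquad g(x_0)=O(\varepsilon). \tag{15}$$

*Step 6: The function $f$.* Direct substitution gives $k_0'(0)=-\lambda a$ and $-\Pi k_0=E-J$. Set $\psi_0=-k'(0)/\rho=a/2+O(\varepsilon)$. By (11), (12) and (14), for small $\varepsilon$,
$$e^{-\rho\tau}\psi_0-\psi_0-\langle p,x_\tau-x_0\rangle=-\Pi k(\tau)\ge\tfrac{c_0}2\,\omega(\tau). \tag{16}$$
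Consider also the self-similar function
$$R(y)=g(y-Ay)+\kappa g(y)+\tfrac12\|Ay\|^2-\tfrac12(\rho-\kappa)\sigma\|y\|^2 .$$
It is convex, because $\|Ay\|\ge\lambda\|y\|$ and $(\rho-\kappa)\sigma\le(2\lambda-\kappa)\kappa\le\lambda^2$. By (14), (15) and the last inequality of (9), for small $\varepsilon$,
$$R(x_0)=\tfrac12\big(\lambda^2-(\rho-\kappa)\sigma\big)+O(\varepsilon)<(\rho-\kappa)\psi_0. \tag{17}$$
Now fix $\varepsilon$, and with it $P$ and $\delta$.

Integrating $\|\frac d{d\tau}\Phi_\tau p\|=\xi\|Ap\|$ gives $\|\Phi_\tau p-p\|^2\le\|Ap\|^2\omega/\lambda^2$. By (16), for all large $L$ the family $(x_t,\ e^{-\rho t}\psi_0,\ \Phi_tp)_{t\in\mathbb R}$ satisfies the hypothesis of Lemma 12 for the index pairs $(0,\tau)$. The inequality for $(t,t+\tau)$ is the same one multiplied by $e^{-\rho t}$.

Since $R$ is continuous and grows at most quadratically, (17) gives $R\le(\rho-\kappa)Q_0$ for all large $L$. Fix an $L$ with both properties. Let $\psi$ be given by Lemma 12, and set
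$$f=\psi+\tfrac\sigma2\|\cdot\|^2 .$$
Then $\nabla f$ is Lipschitz and (A3) holds.

The identity $Q_{t+\tau}(\Phi_\tau y)=e^{-\rho\tau}Q_t(y)$ shows that $\psi$ and $f$ are self-similar, and that $R\le(\rho-\kappa)Q_t$ for every $t$. As $\psi$ is the largest closed convex minorant of $\inf_tQ_t$, we get $R\le(\rho-\kappa)\psi$. That is,
$$(\rho-\kappa)f(y)\ge g(y-Ay)+\kappa g(y)+\tfrac12\|Ay\|^2\qquad\text{for all }y. \tag{18}$$

*Step 7: Verification.* By (18) and $g\ge0$, we have $F\ge0$. Self-similarity gives $F(0)=0$, so $V=F$. Differentiating $f(\Phi_\tau y)=e^{-\rho\tau}f(y)$ at $\tau=0$ gives $\langle\nabla f(y),Ay\rangle=\rho f(y)$. Hence, by (18),
$$G(y)\ge F(y)-m_y(y-Ay)=\rho f(y)+g(y)-g(y-Ay)-\tfrac12\|Ay\|^2\ge\kappa F(y).$$
The proximal PL condition therefore holds on the whole space.

Finally, $\nabla f(x_t)=\Phi_t(p+\sigma x_0)=Ax_t-\Phi_ts$, so $x_t-\nabla f(x_t)=z_t+\Phi_ts$. By (15) and self-similarity, $\Phi_ts\in\partial g(z_t)$. Thus $z(x_t)=z_t=x_t+\dot x_t$, and $x_t$ solves (1). Along it $F(x_t)=e^{-\rho t}F(x_0)$, and $F(x_0)>0$ by (18). $\blacksquare$
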